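# Exact Limits of Worst-class Distillation with Many Classes and Few Examples per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled student can match its teacher on average and still fail on individual classes. We determine how much of a teacher's worst-class performance can be transferred when classes are many and examples per class are few. In our setting, the teacher has norm-bounded linear heads on fixed high-dimensional features and is seen only through its logits on the sample. The number of classes $m$ tends to infinity, and each class has $m^{o(1)}$ examples, enough to learn the balanced objective.

We compute the minimax performance over all teachers with prescribed per-class logit distributions, up to an arbitrarily small tolerance in those distributions. When all classes share one distribution, the optimal worst-class accuracy is the probability that the best single threshold separates the teacher's true-class logit from all its other logits. This can be far below the teacher's own worst-class accuracy. For cross-entropy, the optimal per-class degradation is an entropy of the teacher's log-partition function. It equals $\log(1+\sigma)$ when that function is only known to lie in $[0,\sigma]$. Both limits are attained by post-processing one trained scorer with an ordering of the classes. This procedure also has a finite-sample guarantee for any bounded per-class heads, with an estimation error that depends on the capacity of one head and only logarithmically on $m$.

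## 1 Introduction

Knowledge distillation trains a student on the outputs of a teacher [1]. Its gains are usually reported as averages, which can hide large losses on particular classes [2]. Robust objectives address this by minimizing the loss of the worst group or class [3, 4].

Wang et al. [5] brought these objectives to distillation and asked which teachers produce robust students. They found that a teacher's worst-class accuracy does not directly predict that of its student. Their analysis bounds the student's loss using the teacher's approximation error and a per-class estimation error, which is assumed to be uniformly small over the student class.

That assumption is demanding when there are many classes. The loss on one class depends on the scoring heads of all $m$ classes, yet it must be estimated from that class's share of the data. Each competing head can make a few mistakes, and all of these mistakes can fall on the same class. We ask what the best possible student achieves in this regime, and which property of the teacher decides the answer.

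Our contributions are the following.

(i) We identify the exact minimax worst-class accuracy and cross-entropy for distilling norm-bounded linear heads from $m^{o(1)}$ examples per class, as $m\to\infty$ (Theorems 1 and 2). The results cover every family of per-class logit distributions with a common bounded support. The converses hold for students of any size, given all the teacher's logits on the sample.

(ii) We give an algorithm that attains these limits by ordering the classes and comparing each class only with its predecessors. Its finite-sample guarantee allows arbitrary distributions, long-tailed class sizes and any bounded per-class heads (Theorem 4).

(iii) We show that the ordering matters. In the regime of (i), a scorer that reproduces every training logit can lose an arbitrarily large amount under the usual softmax, and only about $\log 2$ once ordered (Proposition 5).

**Related Work.** *Theory of distillation:* Menon et al. [6] explain the benefit of soft labels by variance reduction, and Dao et al. [7] treat the teacher as a nuisance estimate. Zhao and Zhu [8] obtain minimax rates for several kinds of teacher feedback on finite domains. These works concern average risk. The closest work to ours is [5]. We keep its self-distillation setting and drop its uniform convergence assumption.

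*Learning with many classes or groups:* Average-risk bounds with mild dependence on $m$ are known [9], as are uniform convergence bounds for worst-class risk [10]. Multi-distribution learning avoids paying for the whole model on every group by sampling adaptively [11]. Without adaptivity, that cost is unavoidable in general; see [12]. Our samples are not adaptive, and we determine the error that remains when this cost is not paid.

*Techniques:* Our ordering is a statistical version of smallest-last ordering [13], and [11] also retires satisfied distributions one group at a time. The resulting predictors are a decision list [14] and a variant of Plackett–Luce normalization [15]. The entropy we use comes from Grenander's monotone density problem [16]. Our hard problems nest "all but one point" configurations like the hollow stars of [17], over geometrically spaced levels as in [12]. One-versus-all classification [18] and self-normalized models [19] have been studied for other purposes. Here they arise as the conditions for lossless worst-class transfer.

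## 2 Problem Setup

Class $y\in[m]$ has input distribution $P_y$, with expectation $\mathbb E_y$. A scorer $f=(f_1,\dots,f_m)$ consists of $m$ *heads* from a class $\mathcal G$ of real-valued functions. The teacher is a fixed scorer $f^t\in\mathcal G^m$, with probabilities $p^t=\operatorname{softmax}(f^t)$.

**Learning objectives.** A student is any map $q$ from inputs to the simplex $\Delta_m$. We write
$$
L_y(q)=\mathbb E_y[-\log q_y(x)],\qquad L^{\rm rob}(q)=\max_y L_y(q),\qquad \mathrm{Acc}^{\rm rob}(q)=\min_y\mathbb E_y[q_y(x)].
$$
The last quantity is the worst-class accuracy of the classifier that draws its prediction from $q(x)$. Deterministic classifiers are a special case.

**Distillation problems.** Except in Section 4 and Theorem 4, inputs lie in the unit ball of $\ell_2$, and $\mathcal G$ consists of the linear functions of norm at most $R$. A *problem* consists of between $2$ and $m$ classes, their distributions, and a teacher. A *procedure* receives $n$ independent inputs from each class, together with their labels and the teacher's full logit vectors. It returns a student and may be randomized.

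**The many-class regime.** All limits are taken as $m\to\infty$, along any sequences $R=R_m$ and $n=n_m$ with
$$
\frac{R}{\log m}\to\infty,\qquad \frac{n}{R^4\log m}\to\infty,\qquad \frac{\log n}{\log m}\to0. \tag{1}
$$
An example is $R=\log^2m$ and $n=\lceil\log^{10}m\rceil$. The balanced objective is easy in this regime: matching the training logits makes the class-averaged excess cross-entropy at most $o(1)$. This follows from Lemma 6 with $B=[m]$.

## 3 Measuring a Teacher by Its Logits

For a scorer $f$ and a labeled example $(x,y)$, define
$$
U=f_y(x),\qquad V=\max_{j\ne y}f_j(x),\qquad Z=\sum_j e^{f_j(x)}.
$$
We describe a teacher by the law of $(V,U)$, or of $\log Z$, within each class. Two laws are *$\tau$-close* if they can be coupled to differ by at most $\tau$ in every coordinate.

**Threshold accuracy.** The teacher is correct when the interval $(V,U)$ is nonempty. We will need these intervals to share a point. For a set $\mathcal N$ of laws of $(V,U)$, let
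$$
Q_\tau(\mathcal N)=\sup_\Theta\inf_{\nu\in\mathcal N}\mathbb P_\nu(V+\tau<\Theta<U-\tau),\qquad Q(\mathcal N)=\lim_{\tau\downarrow0}Q_\tau(\mathcal N).
$$
Here $\Theta$ ranges over finitely supported random thresholds independent of $(V,U)$. For a single law,
$$
Q(\{\nu\})=\sup_{\theta\in\mathbb R}\ \nu(V<\theta<U).
$$
For example, if $U$ is uniform on $[0,10]$ and $V=U-1$, the teacher is always correct but $Q=1/10$.

**Normalizer entropy.** Let $\mathcal W$ be the set of nonincreasing probability densities on $(0,\infty)$. For a set $\mathcal N$ of laws of $\log Z$, let
$$
J(\nu,w)=\mathbb E_\nu\big[-\log\big(Z\,w(Z)\big)\big],\qquad H(\mathcal N)=\inf_{w\in\mathcal W}\sup_{\nu\in\mathcal N}J(\nu,w).
$$
Since $a\mapsto e^aw(e^a)$ is a density, $J$ is a code length for $\log Z$. It is nonnegative because $zw(z)\le1$. If $\nu$ has finite support, mixing uniform densities on the intervals $(0,z]$ shows that $H(\{\nu\})$ is at most the Shannon entropy of $\nu$. In particular, it vanishes for a self-normalized teacher, meaning one with constant $Z$.

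## 4 Ordered Distillation Algorithms

We first fit a scorer $f$ by any method. We then order the classes, and let $B_y$ consist of $y$ and all classes before it. The guarantee for class $y$ will involve only the heads in $B_y$.

A *$\Lambda$-surrogate* is a family of losses $\ell_B(y,z)$, for $y\in B\subseteq[m]$ and $z\in\mathbb R^m$, such that:

- $\ell_B(y,z)$ depends only on $(z_j)_{j\in B}$;
- it is $\Lambda$-Lipschitz in $z$ for the supremum norm;
- $\ell_B(y,z)\le\ell_{[m]}(y,z)$.

**Ordered thresholding for accuracy.** Fix a threshold $\theta$ and a margin $\gamma>0$. Let $h(x)$ be the first class in the order with $f_j(x)>\theta$, or any class if there is none. With $\psi(s)=\min\{1,\max\{0,1-s\}\}$ and $\max\emptyset=-\infty$, put
$$
\ell_B(y,z)=\psi\Big(\tfrac1\gamma\min\big\{z_y-\theta,\ \theta-\max_{j\in B\setminus\{y\}}z_j\big\}\Big). \tag{2}
$$
This is a $(1/\gamma)$-surrogate, and $\mathbf 1(h(x)\ne y)\le\ell_{B_y}(y,f(x))$.

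**Ordered softmax for cross-entropy.** Fix a positive $w\in\mathcal W$ for which $a\mapsto\log w(e^a)$ is $(\Lambda-1)$-Lipschitz. Put
$$
q_y(x)\ \propto\ e^{f_y(x)}\,w\Big(\sum_{j\in B_y}e^{f_j(x)}\Big),\qquad
\ell_B(y,z)=-z_y-\log w\Big(\sum_{j\in B}e^{z_j}\Big). \tag{3}
$$
This is a $\Lambda$-surrogate. The unnormalized weights in (3) form a right-endpoint Riemann sum of the nonincreasing density $w$, so their total is at most one. Hence $-\log q_y(x)\le\ell_{B_y}(y,f(x))$.

**Choosing the order.** Let the training set $S$ and an independent validation set $S^{\rm val}$ each contain $n_y\ge1$ independent examples from class $y$. Write $\phi_y(f,B)=\mathbb E_y[\ell_B(y,f(x))]$, and let $\hat\phi_y$ and $\hat\phi_y^{\rm val}$ be its estimates on the two sets.

Any set $B$ of classes has $|B|$ heads and $|B|$ classes' worth of data. So some class in $B$ overfits by no more than one head's capacity. We can safely put that class last and repeat on the rest.

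> **Algorithm 1: Class Ordering**
>
> **Inputs:** Scorer $f$, $\Lambda$-surrogate $\ell$, samples $S$ and $S^{\rm val}$, scale $\eta>0$
>
> **Initialize:** $B=[m]$
>
> **For** $k=m$ down to $1$
>
> 1. Choose $y\in B$ minimizing $\sqrt{n_y}\,\big(\hat\phi^{\rm val}_y(f,B)-\hat\phi_y(f,[m])-2\Lambda\eta\big)$, breaking ties by index.
> 2. Put $y$ in position $k$, set $B_y=B$, and remove $y$ from $B$.
>
> **Output:** The order and the sets $B_y$

## 5 Theoretical Analysis

Proofs are deferred to Appendix A.

**Which teachers transfer their robustness?** The two quantities of Section 3 give the exact answers.

**Theorem 1 (Worst-class accuracy).** *Assume (1). Let $\mathcal N$ be a nonempty set of laws on a common bounded subset of $\mathbb R^2$, and let $\tau>0$. Consider the problems in which the teacher's law of $(V,U)$ on each class is $\tau$-close to some member of $\mathcal N$. Set*
$$
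\mathfrak A_m=\inf\nolimits_{\rm procedures}\ \sup\nolimits_{\rm problems}\ \mathbb E\big[1-\mathrm{Acc}^{\rm rob}(q)\big].
$$
*Then*
$$
1-Q_{\tau/2}(\mathcal N)\ \le\ \liminf_m\mathfrak A_m\ \le\ \limsup_m\mathfrak A_m\ \le\ 1-Q_{2\tau}(\mathcal N).
$$
*Thus the minimax worst-class accuracy tends to $Q(\mathcal N)$ when $m\to\infty$ and then $\tau\downarrow0$.*

**Theorem 2 (Worst-class cross-entropy).** *Assume (1). Let $\mathcal N$ be a nonempty set of laws on a common bounded interval, and let $\tau>0$. Consider the problems in which the teacher's law of $\log Z$ on each class is $\tau$-close to some member of $\mathcal N$. Set*
$$
\mathfrak E_m=\inf\nolimits_{\rm procedures}\ \sup\nolimits_{\rm problems}\ \mathbb E\max_y\big[L_y(q)-L_y(p^t)\big].
$$
*Then*
$$
H(\mathcal N)\ \le\ \liminf_m\mathfrak E_m\ \le\ \limsup_m\mathfrak E_m\ \le\ H(\mathcal N)+2\tau.
$$
*If $\mathcal N$ is convex, for instance a single law, the same bounds hold with $L^{\rm rob}(q)-L^{\rm rob}(p^t)$ in place of the maximum.*

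**Corollary 3.** *Assume (1) and fix $\sigma>0$. Over problems whose teacher satisfies $\log Z\in[0,\sigma]$ almost surely on every class, the minimax value of $\mathbb E[L^{\rm rob}(q)]-L^{\rm rob}(p^t)$ tends to $\log(1+\sigma)$.*

In this regime, a good teacher is one whose logits are comparable across inputs. For the always-correct teachers in the example of Section 3, no procedure guarantees limiting worst-class accuracy above $10\%$. If instead one threshold separates $80\%$ of every class with a fixed positive margin, then $80\%$ can be guaranteed. Ranking teachers by their own worst-class accuracy can therefore give the wrong order, which is consistent with the observation in [5].

**A finite-sample guarantee for the student.** The positive halves of these results follow from a bound that needs neither linear heads nor a realizable teacher. Say that $\mathcal G$ has *capacity $d$ at scale $\eta$* if its restriction to any $\sum_yn_y$ inputs has a supremum-norm $\eta$-cover of size at most $e^d$.

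**Theorem 4.** *Let $\mathcal G$ be a class of $[-R,R]$-valued functions with capacity $d$ at scale $\eta$, and fix a $\Lambda$-surrogate and $\delta\in(0,1)$. Let $f\in\mathcal G^m$ depend arbitrarily on $S$, but not on $S^{\rm val}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every class $y$,*
$$
\phi_y(f,B_y)\le\hat\phi_y(f,[m])+\varepsilon_y,\qquad
\varepsilon_y=2\Lambda\eta+6\Lambda R\sqrt{\frac{d+\log(4m^2/\delta)}{n_y}}.
$$
*In particular, let $\hat{\mathbb E}_y$ denote the training average on class $y$, and compute $U,V,Z$ from $f$. Surrogate (2) gives*
$$
P_y(h(x)=y)\ \ge\ \hat{\mathbb E}_y\,\mathbf 1(V+\gamma\le\theta\le U-\gamma)-\varepsilon_y,
$$
*and surrogate (3) gives*
$$
L_y(q)\ \le\ \underbrace{\hat{\mathbb E}_y[\log Z-U]}_{\text{Training cross-entropy}}+\underbrace{\hat{\mathbb E}_y\big[-\log(Zw(Z))\big]}_{\text{Normalizer cost}}+\underbrace{\varepsilon_y}_{\text{Estimation error}}.
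$$

Each class pays for a single head, at its own sample size. The other terms are computable on the training set, so they can also serve as a training objective.

**Is the ordering needed?** Per-class uniform convergence fails under (1), even among scorers that imitate the teacher perfectly on the training set.

**Proposition 5.** *Assume (1) and fix $\sigma,\epsilon>0$. There are problems, and scorers $f\in\mathcal G^m$ matching all the teacher's logits on the training set, such that*
$$
L^{\rm rob}(\operatorname{softmax}(f))\ge L^{\rm rob}(p^t)+\sigma/2-o(1).
$$
*With probability $1-o(1)$, an ordered softmax $q$ of the same $f$ satisfies $L^{\rm rob}(q)\le L^{\rm rob}(p^t)+\log2+\epsilon$.*

**Scope.** The converses are asymptotic and worst-case. They use high-dimensional features, and they assume the teacher cannot be copied or queried on further inputs. Theorem 4 treats shared features as fixed. We report no experiments. The results suggest testing whether teachers trained with a one-versus-all loss, or with a penalty on the variation of $\log Z$, yield more robust students in practice.

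## A Proofs

### A.1 Proof of Theorem 4

Put $\kappa=\log(4m^2/\delta)$. We make the usual measurability assumptions on suprema.

**Lemma 6.** *With probability at least $1-\delta/2$, every $f\in\mathcal G^m$ and every nonempty $B\subseteq[m]$ satisfy*
$$
\frac1{|B|}\sum_{y\in B}\sqrt{n_y}\,\big(\phi_y(f,B)-\hat\phi_y(f,B)-2\Lambda\eta\big)\le\Lambda R\big(2\sqrt{2d}+\sqrt{2\kappa}\big).
$$

*Proof.* Fix $B$ of size $k$, and let
$$
\Phi=\sup_f\sum_{y\in B}\sqrt{n_y}\,\big(\phi_y(f,B)-\hat\phi_y(f,B)\big).
$$
Subtracting the constants $\ell_B(y,0)$ leaves $\Phi$ unchanged, so assume the losses lie in $[-\Lambda R,\Lambda R]$. Symmetrization with independent signs $\xi_{yi}$ gives
$$
\mathbb E\Phi\le2\,\mathbb E\sup_f\sum_{y\in B}n_y^{-1/2}\sum_{i=1}^{n_y}\xi_{yi}\,\ell_B(y,f(x_{yi})).
$$

Only $k$ heads appear. Cover each of them on the sample, clipping the covers to $[-R,R]$. This changes each loss by at most $\Lambda\eta$. It leaves at most $e^{kd}$ coefficient vectors, each of Euclidean norm at most $\Lambda R\sqrt k$. Massart's finite-class lemma gives
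$$
\mathbb E\Phi\le2\Lambda\eta\sum_{y\in B}\sqrt{n_y}+2\Lambda Rk\sqrt{2d}.
$$

Replacing one example of class $y$ changes $\Phi$ by at most $2\Lambda R/\sqrt{n_y}$. The squares of these bounds sum to $4\Lambda^2R^2k$. By McDiarmid's inequality, $\Phi\le\mathbb E\Phi+\Lambda Rk\sqrt{2\kappa}$ except with probability $e^{-k\kappa}$. The union bound over $B$ costs at most $\sum_{k\ge1}m^ke^{-k\kappa}\le\delta/2$. ∎

We next handle the reuse of the validation set. Condition on $S$ and $f$, and fix a class $y$. Consider a modified run of Algorithm 1 that always chooses from $B\setminus\{y\}$. It visits $m$ sets, ending with $\{y\}$. None of them depends on the validation examples of class $y$. The actual run visits the same sets until it removes $y$.

Apply Hoeffding's inequality to these $m^2$ pairs $(y,B)$. With probability at least $1-2m^2e^{-\kappa}=1-\delta/2$,
$$
\sqrt{n_y}\,\big|\hat\phi_y^{\rm val}(f,B)-\phi_y(f,B)\big|\le\Lambda R\sqrt{2\kappa} \tag{4}
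$$
for every set $B$ in the actual run and every $y\in B$.

Assume both (4) and the event of Lemma 6. Since $\hat\phi_y(f,B)\le\hat\phi_y(f,[m])$, the criterion in Algorithm 1 has average at most $\Lambda R(2\sqrt{2d}+2\sqrt{2\kappa})$ over $B$. Its minimum is no larger. Applying (4) once more to the chosen class gives
$$
\sqrt{n_y}\,\big(\phi_y(f,B_y)-\hat\phi_y(f,[m])-2\Lambda\eta\big)\le\Lambda R\big(2\sqrt{2d}+3\sqrt{2\kappa}\big)\le6\Lambda R\sqrt{d+\kappa}.
$$
The two consequences follow from the pointwise bounds after (2) and (3). ∎

### A.2 Proof of the Upper Bounds in Theorems 1 and 2

Split each class's examples into training and validation sets of size $\lfloor n/2\rfloor$. Choose $f\in\mathcal G^m$ matching the teacher's logits on the training set. Such a scorer exists because $f^t\in\mathcal G^m$.

By [20, Theorem 4], linear functions of norm at most $R$ on $N$ points of the unit ball have a supremum-norm $\eta$-cover whose base-two logarithm is at most
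$$
36(R/\eta)^2\log_2\big(2\lceil4R/\eta+2\rceil N+1\big).
$$
Thus $d=O(R^2\log m)$ for fixed $\eta$. Take $\delta=1/m$ and fix $\Lambda$. By (1), $\varepsilon_y\le2\Lambda\eta+o(1)$.

We have $\hat\phi_y(f,[m])=\hat\phi_y(f^t,[m])$, and Hoeffding's inequality applies to the fixed teacher. So with probability $1-O(1/m)$, uniformly over problems,
$$
\phi_y(f,B_y)\le\phi_y(f^t,[m])+2\Lambda\eta+o(1)\quad\text{for all }y. \tag{5}
$$
The surrogate losses are $O(R+\log m)$, so the failure event contributes $o(1)$ to expectations. In both arguments below, we let $\eta\downarrow0$ after $m\to\infty$.

*Accuracy.* Fix a finitely supported $\Theta$. For each of its values $\theta$, run Algorithm 1 with surrogate (2) and $\gamma=\tau$. Suppose the law of class $y$ is $\tau$-close to $\nu$. Then
$$
\phi_y(f^t,[m])\le1-\nu(V+2\tau<\theta<U-2\tau).
$$
Mix the resulting classifiers according to $\Theta$, apply (5), and take the supremum over $\Theta$. This gives $\limsup\mathfrak A_m\le1-Q_{2\tau}(\mathcal N)$.

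*Cross-entropy.* We use two transformations of a density $w\in\mathcal W$. First, put $w_\tau(z)=e^{-\tau}w(e^{-\tau}z)$. If $|\log Z'-\log Z|\le\tau$, then $Z'w_\tau(Z')\ge e^{-2\tau}Zw(Z)$. Hence
$$
J(\nu',w_\tau)\le J(\nu,w)+2\tau\quad\text{whenever $\nu'$ is $\tau$-close to $\nu$}. \tag{6}
$$

Second, for $\beta>0$, put
$$
\tilde w(z)=\int_1^\infty w(z/\xi)\,\beta\xi^{-\beta-2}\,d\xi=\beta z^{-\beta-1}\int_0^zw(s)s^\beta\,ds.
$$
The first formula shows that $\tilde w\in\mathcal W$ and $\tilde w\ge\frac\beta{\beta+1}w$. The second shows that $\tilde w$ is positive and that $z^{\beta+1}\tilde w(z)$ is nondecreasing. So $a\mapsto\log\tilde w(e^a)$ is $(\beta+1)$-Lipschitz.

Apply the two transformations in turn, and use the result in (3) with $\Lambda=\beta+2$. Then
$$
\phi_y(f^t,[m])\le L_y(p^t)+\sup_{\nu\in\mathcal N}J(\nu,w)+2\tau+\log(1+1/\beta).
$$
Apply (5), let $\beta\to\infty$, and take the infimum over $w$. This gives $\limsup\mathfrak E_m\le H(\mathcal N)+2\tau$. The same bound holds for $L^{\rm rob}(q)-L^{\rm rob}(p^t)$, which is at most $\max_y[L_y(q)-L_y(p^t)]$. ∎

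### A.3 A Family of Hard Problems

Both converses use one construction. Inputs play in knockout tournaments, and the label of an input is determined by the match at which it stops. A small sample says almost nothing about how far a fresh input advanced.

**Designs.** A *design* has finitely many *types* and finitely many *chains*. A chain is a finite sequence of *roles*. Each role $\rho$ belongs to one chain and has a type, a mass $\mu_\rho>0$ and a logit $u_\rho\in\mathbb R$. The masses of the roles of each type sum to one. Let $r$ be the largest chain length, and fix an integer $K\ge r$.

A *placement* of a chain $(\rho_1,\dots,\rho_k)$ assigns $\rho_s$ to level $s+j$, for some integer $j$, and discards the roles outside levels $1,\dots,K$. We use all $K+k-1$ nonempty placements. Of these, $K-k+1$ retain the whole chain. Every pair of a role and a level occurs in exactly one placement.

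For each placement and each role in it, we also fix a real *rival logit* $v_\rho$, which may depend on the placement. None of these data depends on $m$.

**Classes.** Take a forest with $K$ levels and $b$ roots at level $K$, in which every node above level $1$ has $b$ children. The classes are the pairs of a node and a type. If there are $I$ types, set $b=\lfloor(m/2I)^{1/K}\rfloor$. For large $m$ there are at most $m$ classes, and $n/b\to0$ by (1). Arrange each level in a cycle, and write $\alpha^+$ for the node after $\alpha$.

**Inputs.** Each placement has its own independent tournament. Call its levels rounds $1,\dots,k'$, counted from the bottom. Attach $b$ new points as children of every node in round $1$.

Every node $\alpha$ before the last round chooses a child $c(\alpha)$ uniformly and independently. Define $\operatorname{win}(x)=x$ for points, and $\operatorname{win}(\alpha)=\operatorname{win}(c(\alpha))$. Such a node *keeps* the winners of its $b-1$ unchosen children. A node in the last round keeps the winners of all $b$ children. Each point is kept exactly once.

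The distribution of class $(\alpha,i)$ is defined as follows. Draw a role $\rho$ of type $i$ with probability $\mu_\rho$. In the placement that puts $\rho$ at the level of $\alpha$, draw uniformly from the points that $\alpha$ keeps.

**Teacher.** Within a placement, identify each node with the class whose type is that of the role at its level. Index the logits $u_\rho,v_\rho$ by rounds. Let $x$ have ancestors $\alpha_1,\dots,\alpha_{k'}$, and suppose it is kept in round $s$. With $L=2\log m$, the teacher's logits at $x$ are
$$
u_j\ \text{ for class }\alpha_j\ (j\ge s),\qquad v_s\ \text{ for class }\alpha_1^+,\qquad -L\ \text{ for every other class}. \tag{7}
$$
These logits are a fixed function of $x$ and its label. They therefore reveal nothing beyond the labeled sample.

To realize (7) linearly, take orthonormal vectors $e_0$, $e_x$ and $e_{g,\alpha}$, where $g$ indexes placements. Embed a point $x$ of placement $g$ as
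$$
\Big(e_0+e_x+\sum_je_{g,\alpha_j}\Big)\Big/\sqrt{r+2}.
$$
The constant $1$, the indicator of any point, and the indicator of "below $\alpha$ in $g$" are now linear functions of norm $\sqrt{r+2}$.

Start every head at the constant $-L$. For each placement and each node $\alpha$ in round $j$, add to the head of $\alpha$
$$
(u_j+L)\big[\mathbf 1(x\text{ is below }\alpha)-\mathbf 1(x=\operatorname{win}(\alpha))\big].
$$
If $j=1$, also add to the head of $\alpha^+$
$$
(v_1+L)\,\mathbf 1(x\text{ is below }\alpha)+(v_s-v_1)\,\mathbf 1(x=\operatorname{win}(\alpha)),
$$
where $s$ is the round that keeps $\operatorname{win}(\alpha)$. Omit the winner terms when $\alpha$ is in the last round.

This produces (7). Each head has a bounded number of terms, so its norm is $O(\log m)$. By (1), this is at most $R$ for large $m$.

**Lemma 7.** *Fix a procedure and a placement. Draw a uniform node in round $s$ and a uniform point $X$ that it keeps. Let $\pi_s$ be the expected probability that the student assigns to the label of $X$, averaging also over the tournaments and the sample. Then*
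$$
\sum_s\pi_s\le1+\frac{r(1+rn)}{b-1}=1+o(1).
$$

*Proof.* Write $\alpha_0=X$, and let $\alpha_1,\dots,\alpha_{k'}$ be its ancestors. The point $X$ is kept in round $s$ exactly when
$$
c(\alpha_j)=\alpha_{j-1}\ \text{ for all }1\le j<s,\qquad\text{and}\qquad c(\alpha_s)\ne\alpha_{s-1}\ \text{ if }s<k'. \tag{8}
$$
Every node in round $s$ keeps the same fixed number of points. So $(c,X)$ is uniform on the pairs satisfying (8). In particular, $X$ is uniform on the points of the placement, and given $X$ the choices are uniform subject to (8).

Construct new choices $c'$ as follows. Redraw the choices at $\alpha_1,\dots,\alpha_{s-1}$ uniformly. If $s<k'$, replace the choice at $\alpha_s$ by $\alpha_{s-1}$ with probability $1/b$. Leave everything else unchanged. Then $c'$ has the original unconditional law and is independent of $X$.

Suppose the replacement does not occur. If $s<k'$, then $\operatorname{win}(\alpha_s)$ is unchanged, because it comes from an untouched subtree. Hence only $\alpha_1,\dots,\alpha_s$ can keep different sets under $c$ and $c'$. At each such $\alpha_j$, the children other than $\alpha_{j-1}$ have unchanged winners.

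- For $j<s$, the node keeps all $b-1$ of these winners under $c$, and at least $b-2$ of them under $c'$.
- For $j=s$, only the winner received from $\alpha_{s-1}$ can change.

So at most $r$ class distributions change, each by at most $1/(b-1)$ in total variation. The labeled samples under $c$ and $c'$ can thus be coupled to agree except with probability $(1+rn)/(b-1)$, including the chance of a replacement. When they agree, so do the logits.

Let $q'$ be the student trained under $c'$. It is independent of $X$, and
$$
\pi_s\le\mathbb E\big[q'_{\alpha_s}(X)\big]+\frac{1+rn}{b-1}.
$$
The law of $(q',X)$ does not depend on $s$. The classes $\alpha_1,\dots,\alpha_{k'}$ are distinct, so the expectations on the right sum to at most one. ∎

In the next two proofs we average over classes as follows. Choose a uniform level, a uniform node in it, and type $i$ with a specified probability $\lambda_i>0$. A role $\rho$ of type $i$ then has *weight* $\omega_\rho=\lambda_i\mu_\rho$, and each placement of that role contributes with coefficient $\omega_\rho/K$.

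### A.4 Proof of the Lower Bound in Theorem 1

Round $V$ up and $U$ down to a grid of mesh $\tau/2$, moving each by between $\tau/2$ and $\tau$. This maps $\mathcal N$ to a set $\mathcal N'$ of laws on a common finite set. For such laws, $\sup_\theta\nu(V<\theta<U)$ is attained at one of finitely many grid midpoints and is continuous in $\nu$.

Apply the minimax theorem to the closed convex hull of $\mathcal N'$ and the distributions on these midpoints. For any $\epsilon>0$, it gives a finite mixture $\bar\nu=\sum_i\lambda_i\nu_i$, with $\nu_i\in\mathcal N'$ and $\lambda_i>0$, such that
$$
\bar Q:=\sup_\theta\bar\nu(V<\theta<U)\le Q_{\tau/2}(\mathcal N)+\epsilon.
$$
The indices $i$ will be the types. An *item* is a type $i$ together with an atom $(v,u)$ of $\nu_i$. Its weight is $\lambda_i\nu_i(\{(v,u)\})$. We split the items into chains.

*Items with $v<u$.* Process these in increasing order of $v$. Any earlier interval that meets the current interval $(v,u)$ contains the points just to the right of $v$. So the weights of those earlier items and the current one total at most $\bar Q$.

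We can therefore assign to each item a finite union of subintervals of $[0,\bar Q]$ whose length is the item's weight, so that items with intersecting intervals receive disjoint sets. These sets cut $[0,\bar Q]$ into finitely many cells. For a cell of length $\omega>0$, the items assigned to it have disjoint intervals. List them from highest to lowest to form a chain, and give each role weight $\omega$.

*Items with $v\ge u$.* Split each into $\lceil1/\epsilon\rceil$ roles of equal weight, which form one chain.

Each role inherits its type and its logits $u_\rho,v_\rho$ from its item. A role of type $i$ has mass $\mu_\rho=\omega_\rho/\lambda_i$. In every chain, $u_{\rho'}\le v_\rho$ whenever $\rho'$ follows $\rho$. By (7), for large $m$ each class of type $i$ has exactly the law $\nu_i$ of $(V,U)$. So every realization of the construction is an admissible problem.

The roles in a chain share a common weight, and these common weights sum over chains to at most $\bar Q+\epsilon$. Each chain has at most $K+r$ placements. The worst-class accuracy is at most the class average, so Lemma 7 gives
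$$
\mathbb E\,\mathrm{Acc}^{\rm rob}(q)\le(\bar Q+\epsilon)(1+r/K)(1+o(1)).
$$
Let $m\to\infty$, then $K\to\infty$, then $\epsilon\downarrow0$. ∎

### A.5 Proof of the Lower Bound in Theorem 2

Fix $0<\epsilon<\tau/2$. Round $\log Z$ to a finite grid $\Gamma$ of mesh $\epsilon$, obtaining a set $\mathcal N'$. By (6), $H(\mathcal N')\ge H(\mathcal N)-2\epsilon$.

**A least favorable mixture.** Let $J_*(\nu)$ be the infimum of $J(\nu,w)$ over those $w\in\mathcal W$ that are positive on $e^\Gamma$. As a function of $\nu$ and of the vector $(w(e^a))_{a\in\Gamma}$, $J$ is continuous, affine in the first argument and convex in the second.

Sion's theorem [21] permits exchanging the maximum and the infimum of such a function when both domains are convex and the first is compact. Thus the maximum of $J_*$ on the closed convex hull of $\mathcal N'$ is at least $H(\mathcal N')$.

The function $J_*$ is concave and nonnegative. Move the maximizer slightly toward a relative interior point of the hull. This gives a finite mixture $\bar\nu=\sum_i\lambda_i\nu_i$, with $\nu_i\in\mathcal N'$ and $\lambda_i>0$, such that
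$$
J_*(\bar\nu)\ge H(\mathcal N)-3\epsilon.
$$

**The design.** For each type $i$ and each atom $\log z$ of $\nu_i$, create a role with $z_\rho=z$ and $\mu_\rho=\nu_i(\{\log z\})$. Put all $r$ roles in one chain, in nonincreasing order of $z_\rho$.

Let $F$ be the distribution function of $Z$ under $\bar\nu$, and let $G$ be its least concave majorant on $[0,\infty)$. The left derivative $w^*$ of $G$ is the Grenander density. It lies in $\mathcal W$ and is positive at every $z_\rho$. Mixing it with a vanishing amount of a positive density shows that $J(\bar\nu,w^*)\ge J_*(\bar\nu)$. We also have
$$
\sum_{\rho:\,z_\rho\le z}\frac{\omega_\rho}{w^*(z_\rho)}\le z\qquad\text{for all }z>0. \tag{9}
$$
To see this, note that $F=G$ at the endpoints of each linear piece $(z',z'']$ of $G$ with positive slope. A complete piece contributes exactly $z''-z'$ to the sum. A partial piece $(z',z]$ contributes at most $z-z'$, because $F\le G$.

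Set $a_\rho=e^{-\epsilon}\omega_\rho/w^*(z_\rho)$ and
$$
u_\rho=\log a_\rho,\qquad v_\rho=\log\Big(z_\rho-\sum_{\rho'}a_{\rho'}\Big), \tag{10}
$$
where the sum runs over $\rho$ and the later roles in the placement. By (9), the argument of the logarithm is positive. By (7), the teacher has $Z=z_\rho+O(1/m)$ on the points of role $\rho$. So every realization is admissible for large $m$.

**The loss.** The teacher's class-averaged loss is $\sum_\rho\omega_\rho\log(z_\rho/a_\rho)+o(1)$.

In a complete placement, Jensen's inequality, Lemma 7 and Gibbs' inequality bound the student's weighted loss below by
$$
\sum_\rho\omega_\rho\log\frac1{\pi_\rho}\ \ge\ \sum_\rho\omega_\rho\log\frac1{\omega_\rho}-o(1).
$$
There are $K-r+1$ complete placements, and the other placements contribute nonnegative loss. The entropy on the right is at most $\log r$. Therefore
$$
\begin{aligned}
\mathbb E\max_y\big[L_y(q)-L_y(p^t)\big]
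&\ge\sum_\rho\omega_\rho\log\frac{a_\rho}{z_\rho\omega_\rho}-\frac{r\log r}K-o(1)\\
&=J(\bar\nu,w^*)-\epsilon-\frac{r\log r}K-o(1)\\
&\ge H(\mathcal N)-4\epsilon-\frac{r\log r}K-o(1).
\end{aligned}
$$
Let $m\to\infty$, then $K\to\infty$, then $\epsilon\downarrow0$.

If $\mathcal N$ is convex, so is $\mathcal N'$, and we may use the single type $\bar\nu$. The teacher then has the same loss on every class, up to $o(1)$. So the same calculation bounds $\mathbb E[L^{\rm rob}(q)-L^{\rm rob}(p^t)]$. ∎

### A.6 Proof of Corollary 3

The density $w(z)=\min\{1,1/z\}/(1+\sigma)$ on $(0,e^\sigma]$ satisfies $zw(z)=1/(1+\sigma)$ on $[1,e^\sigma]$. Apply Theorem 2 to the set of all laws on $[0,\sigma]$ and let $\tau\downarrow0$. This gives the upper bound.

For the lower bound, fix $0<\tau<\sigma/2$ and put $\sigma'=\sigma-2\tau$. Let $\nu$ have an atom of mass $1/(1+\sigma')$ at $\tau$, and density $1/(1+\sigma')$ on $(\tau,\sigma-\tau]$. Every law $\tau$-close to $\nu$ is supported on $[0,\sigma]$. For every $w\in\mathcal W$,
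$$
\mathbb E_\nu[Zw(Z)]=\frac{e^\tau w(e^\tau)+\int_{e^\tau}^{e^{\sigma-\tau}}w(z)\,dz}{1+\sigma'}\le\frac1{1+\sigma'}.
$$
Jensen's inequality gives $H(\{\nu\})\ge\log(1+\sigma')$. Apply Theorem 2 and let $\tau\downarrow0$. ∎

### A.7 Proof of Proposition 5

Use the construction of Appendix A.3 with $K=2$, one type, and one chain of two roles, each of mass $1/2$. Set $z_1=e^\sigma$, $z_2=1$ and $a_s=z_s/2$, and define the logits by (10). The teacher has loss $\log2+o(1)$ on every class.

Split the sample as in Appendix A.2. Form $f$ by deleting from the teacher every winner term whose point is absent from the training set. This preserves all training logits and does not increase any norm.

In the complete placement, an unseen second-round point now receives the logits of a first-round point. The softmax gives its true label probability $e^{-\sigma}/2+o(1)$. Such points make up a fraction $1/2-o(1)$ of each level-two class, since $n/b\to0$. The remaining points keep loss $\log2+o(1)$. This proves the first claim.

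The teacher's law of $\log Z$ on each class is $o(1)$-close to the uniform law on $\{0,\sigma\}$, whose normalizer entropy is at most $\log2$. The argument of Appendix A.2 applies to any scorer in $\mathcal G^m$ that matches the training logits and does not depend on the validation set. Applying it to $f$ proves the second claim. ∎
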